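\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Infinite Layer Networks:\\ A Short Proof via Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Infinite Layer Network is a linear predictor over a continuum of hidden
units. Livni, Carmon and Globerson showed that such networks can be learned
online with regret $O(B\sqrt T)$ even if their kernel is accessible only by
sampling. We give a short proof of their theorem, for the same algorithm. The
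idea is to move the sampling error from the prediction to the label. Gradient
steps then become exact Widrow--Hoff steps, and the classical deterministic
inequality for those steps turns out to hold for the algorithm's shrinking
steps too. No bound on the variance of the gradient is needed. As a by-product,
the number of sampled features can be reduced from $\tilde O(B^4T^2)$ to
$\tilde O(B^2T^2)$.
\end{abstract}

\section{Introduction}
Training a neural network becomes a convex problem if its hidden layer contains
every possible unit and only the output weights are learned. The resulting
model, an Infinite Layer Network (ILN), computes
\[
\xx\mapsto\int\psi(\xx;\ww)f(\ww)\,d\mu(\ww),
\]
where $\psi(\cdot\,;\ww)$ is a hidden unit, $\mu$ is a fixed distribution over
units, and $f$ holds the output weights. Kernel methods can learn $f$ provided
that one can evaluate
\[
k(\xx,\xx')=\E_{\ww\sim\mu}\left[\psi(\xx;\ww)\psi(\xx';\ww)\right].
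\]
\citet{lcg} proved that, for the squared loss, being able to sample from $\mu$
is enough. Their algorithm runs gradient descent on sampled estimates of its own
predictions, and shrinks its weights when an estimate is too large. Over $T$
rounds it has regret $O(B\sqrt T)$ against all $f$ of norm at most $B$.

Their proof treats the algorithm as stochastic gradient descent with occasional
deviations. It requires a regret bound that charges for deviations, a bound on
the variance of the gradient, and a case analysis of the events on which
shrinking does worse than the gradient step it replaces.

Two observations remove all three. First, an error in the prediction has the
same effect on the update as the opposite error in the label. The gradients are
therefore \emph{exact} for perturbed labels, and a perturbation of mean zero
does not change the expected regret. Second, shrinking need not be compared with
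a gradient step. It brings the iterate so much closer to every competitor that
it pays for the entire loss of its round. What remains is one deterministic
inequality and Hoeffding's bound.

\section{Problem Setup}
We use the model of \citet{lcg}. Instances lie in a set $\mathcal X$, labels lie
in $[-1,1]$, and $\mu$ is a probability measure on a parameter set $\Omega$. The
features satisfy $|\psi(\xx;\ww)|\le1$. Scalar products and norms are those of
$L_2(\Omega,\mu)$. With $\Phi(\xx)=\psi(\xx;\cdot)$ we have $\|\Phi(\xx)\|\le1$,
and the network with weights $f$ predicts $\ip{f}{\Phi(\xx)}$.

In round $t$ the learner commits to $f_t$, sees $(\xx_t,y_t)$, and pays
$\ell_t(f_t)$, where
\[
\ell_t(f)=\tfrac12\left(\ip{f}{\Phi(\xx_t)}-y_t\right)^2.
\]
Its regret is
\[
R_T=\sum_{t=1}^T\ell_t(f_t)-\inf_{\|u\|\le B}\sum_{t=1}^T\ell_t(u).
\]
In the statistical setting the examples are IID, and $L(f)$ is the expected loss
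of $f$ on a fresh example. Arithmetic has unit cost, and $\rho\ge1$ bounds the
time to draw $\ww\sim\mu$ and evaluate its feature.

\section{Main Results}
Algorithms~\ref{alg:main} and~\ref{alg:est} are due to \citet{lcg}.
Theorem~\ref{thm:main} is their main theorem, with explicit constants.

\begin{algorithm}[h]
\caption{SHRINKING\_GRADIENT}\label{alg:main}
\KwData{$T,B,\eta,m$}
\KwResult{$f_t=\sum_{i<t}\alpha^{(t)}_i\Phi(\xx_i)$ for $t=1,\dots,T+1$}
$\alpha^{(1)}=0\in\mathbb R^T$\;
\For{$t=1,\dots,T$}{
 Receive $(\xx_t,y_t)$\;
 Let $E_t$ be the output of Algorithm~\ref{alg:est} on
   $(\alpha^{(t)},\xx_{1:t-1},\xx_t,m)$\;
 \eIf{$|E_t|<16B$}
  {\emph{Gradient step:} $\alpha^{(t+1)}$ is $\alpha^{(t)}$ with entry $t$ set
    to $\eta(y_t-E_t)$\;}
  {\emph{Shrinking step:} $\alpha^{(t+1)}=\alpha^{(t)}/4$\;}
}
\end{algorithm}

\begin{algorithm}[h]
\caption{EST\_SCALAR\_PROD}\label{alg:est}
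\KwData{$\alpha,\xx_{1:t-1},\xx,m$}
If $\alpha=0$, return $0$\;
Draw $m$ independent pairs $(i,\ww)$ from $q\times\mu$, where
  $q(i)=|\alpha_i|/\|\alpha\|_1$\;
Return the average of
  $\|\alpha\|_1\,\mathrm{sgn}(\alpha_i)\,\psi(\xx_i;\ww)\psi(\xx;\ww)$ over
  these pairs\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $B\ge1$ and $T\ge B^2$. With $\eta=B/\sqrt T$ and
$m=\lceil2400B^4T\log(6BT)\rceil$, Algorithm~\ref{alg:main} has the following
properties.
\begin{enumerate}
\item On every sequence of examples, $\E[R_T]\le9B\sqrt T$.
\item It runs in time $O(\rho mT)=\tilde O(\rho B^4T^2)$.
\item Given $t\le T$ and a test point $\xx$, Algorithm~\ref{alg:est} applied to
$\alpha^{(t)}$ with $m_0=\lceil600B^4T\epsilon_0^{-2}\log(2/\delta)\rceil$ draws
returns $\ip{f_t}{\Phi(\xx)}$ up to error $\epsilon_0$, with probability at
least $1-\delta$. This takes time $O(\rho m_0)$.
\end{enumerate}
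\end{theorem}

Two details differ from the printed version. The original pseudocode sets the
new entry to $-\eta(y_t-E_t)$. This sign is a misprint, and we use the descent
step that the original text and proofs analyze. Also, we state the condition
$T\ge B^2$, that is, $\eta\le1$. The original proof assumes the stronger
condition $\eta<1/8$ (Lemma~2 there), and some such condition is necessary. If
$T=2$, $\psi\equiv\frac12$ and $y_1=y_2=1$, the second prediction is $\eta/4$,
so the regret grows like $B^2$. The excluded range requires no learning, since
for $T<B^2$ the zero predictor has regret at most $T/2\le B\sqrt T$.

\begin{corollary}[Statistical Setting]\label{cor:stat}
For $0<\epsilon\le1$ and $T=\lceil100B^2/\epsilon^2\rceil$ IID examples, the
average $\bar f=\frac1T\sum_{t\le T}f_t$ satisfies
$\E[L(\bar f)]<\inf_{\|u\|\le B}L(u)+\epsilon$. Item~3 holds for $\bar f$ as
well.
\end{corollary}

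Both results are proved in Section~\ref{sec:analysis}, from two lemmas whose
proofs are in Appendices~\ref{app:est} and~\ref{app:det}. A few more lines
(Appendix~\ref{app:ext}) give the following strengthening, which is not used
elsewhere.

\begin{proposition}\label{prop:ext}
Item~1 of Theorem~\ref{thm:main} holds for every $m\ge128B^2T\log(6BT)$, so
training time $\tilde O(\rho B^2T^2)$ suffices. For such $m$ we have
$\E[R_T]\le11B\sqrt T$ even if each example is chosen with knowledge of all
earlier rounds.
\end{proposition}

\section{Related Work}
The only earlier proof of Theorem~\ref{thm:main} that we know is that of
\citet{lcg}. We keep its treatment of the estimator: our Lemma~\ref{lem:est} is
essentially their Lemmas~4 and~5. We also take from it two ideas, namely that a
large and accurate estimate certifies a large $\|f_t\|$, and that a logarithmic
factor in $m$ makes inaccurate estimates negligible. Their Lemmas~1, 2, 3 and~6
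are replaced by our Lemma~\ref{lem:det}.

Gradient descent on the squared loss is the rule of \citet{wh}. Its worst-case
analysis in inner product spaces is due to \citet{clw}; see also \citet{kw}, and
\citet{hsk} for a related bound in filtering. The gradient case of
Lemma~\ref{lem:det} is the argument of \citet{clw}. That centered label noise
cancels from differences of squared losses is also standard. What we add is the
reduction of sampled kernels to this setting, and the fact that shrinking obeys
the same inequality.

Learning with a fixed sample of random features was proposed by \citet{rr}, and
analyzed for IID regression by \citet{rudi} and \citet{crr}. \citet{dai} draw a
new feature at every step, and \citet{lr} sharpen the analysis of that method
for the squared loss. \citet{css} study online kernel learning when the examples
themselves are noisy. These works concern other algorithms, and we do not use
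their results.

\section{Algorithm}
We now rewrite Algorithm~\ref{alg:main} so that the sampling error appears in
the labels. Define the error and the perturbed label of round $t$ by
\[
\xi_t=E_t-\ip{f_t}{\Phi(\xx_t)},\qquad z_t=y_t-\xi_t.
\]
The residuals of the learner and of a competitor $u$ on this label are
\[
r_t=\ip{f_t}{\Phi(\xx_t)}-z_t=E_t-y_t,\qquad s_t(u)=\ip{u}{\Phi(\xx_t)}-z_t.
\]
The learner knows neither its own prediction nor $z_t$, but it knows their
difference $r_t$ exactly. Starting from $f_1=0$, it sets
\[
f_{t+1}=
\begin{cases}
f_t-\eta r_t\Phi(\xx_t)&\text{if }|E_t|<16B,\\
f_t/4&\text{otherwise.}
\end{cases}
\]
The first line is precisely the Widrow--Hoff step on the example $(\xx_t,z_t)$.

\subsection{Analysis}\label{sec:analysis}
The first lemma compares the two residuals along any run with accurate
estimates. It involves no probability. Its proof is in Appendix~\ref{app:det}.

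\begin{lemma}\label{lem:det}
Let $0<\eta\le1$ and $c=1-\eta/2$. If $|\xi_t|\le1$ for all $t\le n$, then for
every $\|u\|\le B$,
\[
c^2\sum_{t=1}^n r_t^2\le\sum_{t=1}^n s_t(u)^2+\frac{\|u\|^2}{\eta}.
\]
\end{lemma}

The second says that the estimates are accurate. Its proof is in
Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
On any input with $\|\alpha\|_1\le a$, the output $E$ of
Algorithm~\ref{alg:est} lies in $[-a,a]$, has mean
$p=\sum_i\alpha_i\ip{\Phi(\xx_i)}{\Phi(\xx)}$, and satisfies
\[
\PP\left[|E-p|>\epsilon\right]\le2\exp\left(-m\epsilon^2/(2a^2)\right).
\]
For $\eta=B/\sqrt T$ we always have $\|\alpha^{(t)}\|_1\le A:=17B^2\sqrt T$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}}
Since $2A^2\le600B^4T$, Lemma~\ref{lem:est} gives the accuracy in item~3. For
the running times, each round spends time $O(T)$ to update $\alpha^{(t)}$ and
build its alias table, after which an index is drawn in time $O(1)$
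\citep{vose}. Every draw in Algorithm~\ref{alg:est} then costs $O(\rho)$. As
$m\ge T$, items~2 and~3 follow.

For item~1, let $G$ be the event that $|\xi_t|\le1$ for all $t\le T$. Apply
Lemma~\ref{lem:est} in each round, conditionally on everything before that
round's draws. It shows that $\xi_t$ has conditional mean zero and, with a union
bound, that
\begin{equation}\label{eq:bad}
\PP[G^c]\le2T(6BT)^{-4}.
\end{equation}
On $G$ we have $|s_t(0)|=|z_t|\le2$. As $c\ge\frac12$, Lemma~\ref{lem:det} with
$u=0$ gives $\sum_t r_t^2\le16T$. As $c^2\ge1-\eta$, the same lemma then gives,
for every $\|u\|\le B$,
\begin{equation}\label{eq:good}
\sum_{t=1}^T\left(r_t^2-s_t(u)^2\right)\le\frac{B^2}{\eta}+16\eta T=17B\sqrt T.
\end{equation}
Outside $G$ the left side is at most $T(A+1)^2\le324B^4T^2$, which by
\eqref{eq:bad} contributes at most $1$ to its expectation. The expectation is
thus at most $18B\sqrt T$. Finally, expanding the squares gives
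\begin{equation}\label{eq:id}
\tfrac12\left(r_t^2-s_t(u)^2\right)
=\ell_t(f_t)-\ell_t(u)+\xi_t\ip{f_t-u}{\Phi(\xx_t)},
\end{equation}
and the last term has mean zero. Hence
$\E\sum_t(\ell_t(f_t)-\ell_t(u))\le9B\sqrt T$ for every $\|u\|\le B$, which is
item~1. \qed

\paragraph{Proof of Corollary~\ref{cor:stat}}
Average item~1 over the sample. Since $f_t$ is independent of $(\xx_t,y_t)$ and
$L$ is convex, every $\|u\|\le B$ satisfies
$\E L(\bar f)\le\frac1T\sum_t\E\ell_t(f_t)\le L(u)+9B/\sqrt T$. The coefficients
of $\bar f$ have $\ell_1$ norm at most $A$, so Lemma~\ref{lem:est} applies to
them. \qed

\section{Discussion}
For the squared loss, estimating a kernel by sampling amounts to adding centered
noise to the labels. From this viewpoint, the guarantee for
Algorithm~\ref{alg:main} is the Widrow--Hoff bound with one more case to check.
The reduction uses the fact that the derivative of the loss is linear in the
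residual, and we make no claim for other losses.

\citet{lcg} asked whether their dependence on $B$ can be improved.
Proposition~\ref{prop:ext} saves a factor of $B^2$ in training without changing
the update. We do not know whether $\tilde O(B^2T^2)$ draws is the best
possible.

\appendix
\section{Estimation Bounds: Proof of Lemma~\ref{lem:est}}\label{app:est}
The case $\alpha=0$ is trivial. Otherwise $E$ is the average of $m$ independent
variables in $[-a,a]$, each with mean
$\sum_i\alpha_i\E_{\ww}[\psi(\xx_i;\ww)\psi(\xx;\ww)]=p$. The stated tail bound
is the inequality of \citet{hoeffding} for such an average. A gradient step adds
$\eta|E_t-y_t|\le17B\eta$ to the $\ell_1$ norm of the coefficients, and a
shrinking step does not increase it. So $\|\alpha^{(t)}\|_1\le17B\eta T=A$. \qed

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}
Write $s_t=s_t(u)$ and $\Delta_t=\|f_t-u\|^2-\|f_{t+1}-u\|^2$. Since
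$\sum_{t\le n}\Delta_t\le\|u\|^2$ and $0<c\le1$, it suffices to show that
\begin{equation}\label{eq:step}
c\,\Delta_t\ge\eta\left(c^2r_t^2-s_t^2\right).
\end{equation}

\emph{Gradient step.} From $\ip{f_t-u}{\Phi(\xx_t)}=r_t-s_t$ and
$\|\Phi(\xx_t)\|\le1$ we get
\[
\Delta_t\ge2\eta r_t(r_t-s_t)-\eta^2r_t^2=2\eta r_t(cr_t-s_t).
\]
Multiply by $c$ and use $2a(a-b)\ge a^2-b^2$ with $a=cr_t$ and $b=s_t$.

\emph{Shrinking step.} Here $\|f_t\|\ge|E_t|-1\ge15B\ge15$. Therefore
$\|u\|\le\frac1{15}\|f_t\|$ and $|r_t|\le\|f_t\|+2\le\frac{17}{15}\|f_t\|$, so
\[
\Delta_t=\tfrac{15}{16}\|f_t\|^2-\tfrac32\ip{f_t}{u}
\ge\tfrac34\|f_t\|^2\ge\tfrac12r_t^2\ge\eta c\,r_t^2,
\]
where the last step is $\eta(1-\eta/2)\le\frac12$. Multiplying by $c$ gives
\eqref{eq:step}. \qed

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}
\emph{Fewer draws.} The proof of item~1 used the value of $m$ only in
\eqref{eq:bad}. Suppose that $|\xi_i|\le1$ for all $i<t$. Lemma~\ref{lem:det}
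with $u=0$ gives $\sum_{i<t}r_i^2\le16T$, so by Cauchy--Schwarz,
\[
\|\alpha^{(t)}\|_1\le\eta\sum_{i<t}|r_i|\le4\eta T=4B\sqrt T.
\]
By Lemma~\ref{lem:est}, the probability that $t$ is the first round with
$|\xi_t|>1$ is at most $2\exp(-m/(32B^2T))\le2(6BT)^{-4}$. Summing over $t$
gives \eqref{eq:bad}, whether or not the examples are chosen adaptively.

\emph{Adaptive examples.} Summing \eqref{eq:id} and taking the supremum over $u$
gives
\[
R_T\le\frac12\sup_{\|u\|\le B}\sum_t\left(r_t^2-s_t(u)^2\right)
-\sum_t\xi_t\ip{f_t}{\Phi(\xx_t)}+B\Big\|\sum_t\xi_t\Phi(\xx_t)\Big\|.
\]
Both \eqref{eq:good} and the bound outside $G$ hold for all $u$ at once, so the
first term has mean at most $9B\sqrt T$. The second has mean zero. The vectors
$\xi_t\Phi(\xx_t)$ are martingale differences, and
$\E\xi_t^2\le1+4A^2\PP[G^c]\le3$. Hence
$\E\|\sum_t\xi_t\Phi(\xx_t)\|^2\le3T$, and the third term has mean at most
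$2B\sqrt T$. \qed

\end{document}
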